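# Optimal estimation of the discrete additive precision operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the optimal entrywise rate for estimating the discrete additive precision operator, whose zero blocks define the additive graphical model for $p$ variables with $m+1$ levels. For graphs of degree $d$, Tao, Li and Xue obtained the rate $m^{5/2}d\sqrt{\log(mp)/n}$ under an irrepresentable condition. We remove that condition and the factor $m^{5/2}$. We also reduce the factor $m^4$ in their sample size requirement to $\log(m+1)$, or to any fixed positive power of $m$ in polynomial time. When the entries of the operator are bounded by $\vartheta$, our error is of order $\vartheta^{3/2}d\sqrt{\log(mp)/n}$, and we prove a matching minimax lower bound. The estimator combines the D-trace loss with a group penalty whose shape is learned from the data. We show that the usual fixed penalties cannot achieve the same guarantee, however they are tuned.

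## 1 Introduction

A graphical model summarizes the dependence in a random vector $X=(X^1,\dots,X^p)^\top$ by a graph $\mathcal G=\{\mathsf V,\mathcal E\}$ on $\mathsf V=\{1,\dots,p\}$. For $X\in\{0,\dots,m\}^p$, conditional independence graphs are usually fitted through a parametric family such as the Ising model. Li, Chun and Zhao (2014) proposed additive conditional independence as a substitute that needs no such family. Tao, Li and Xue (2024), hereafter TLX, developed it for discrete data. Their edges are the nonzero off-diagonal blocks of the discrete additive precision operator (DAPO). In indicator coordinates, the DAPO is the inverse $\Theta$ of the covariance matrix of the variables $1\{X^i=a\}$, $1\le a\le m$.

Let $d$ be the maximum degree, let $\|\cdot\|_\infty$ be the largest absolute entry, and put
$$L=\log(6m^2)+\tau\log p .$$
The main theorem of TLX (Theorem 6 in the arXiv version) concerns a group penalized version of the D-trace estimator of Zhang and Zou (2014). It assumes an irrepresentable condition and bounds on $d$ and on two matrix norms, $\kappa_\Sigma$ and $\kappa_\Gamma$. Once $n$ exceeds a multiple of $\kappa_\Gamma^2m^4d^2L$, it gives
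$$\|\hat\Theta-\Theta\|_\infty\le C' m^{5/2}d\sqrt{L/n}\tag{1}$$
with probability at least $1-p^{2-\tau}$. The constant $C'$ may depend on the quantities in these assumptions.

Several related methods are available. Loh and Wainwright (2013) studied inverse covariances of indicator variables, and Kolar, Liu and Xing (2014) studied block sparse precision matrices. Both use incoherence conditions. Cai, Liu and Luo (2011) and Cai, Liu and Zhou (2016) avoid such conditions, but their entrywise bounds involve the $\ell_1$ norm of a column, which can be of order $md\|\Theta\|_\infty$. Ren et al. (2015) found the optimal entrywise rate for Gaussian data with bounded spectrum. Debiasing (Janková and van de Geer, 2015) improves the leading error term beyond the Gaussian case, but it requires an accurate initial estimator. To our knowledge, the optimal rate for the DAPO has not been determined.

We prove three results. The main one, Theorem 2, gives an estimator with an integer parameter $T$ such that, for every distribution of degree at most $d$ with $\|\Theta\|_\infty\le\vartheta$,
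$$\|\hat\Theta-\Theta\|_\infty\le C\vartheta^{3/2}d\sqrt{L/n}\qquad\text{when }n\ge C\,Tm^{1/T}\vartheta d^2L .\tag{2}$$
The constant is absolute and the probability is at least $1-p^{1-\tau}$. One can always take $\vartheta=\kappa_\Gamma$, so (2) improves (1) under weaker hypotheses. Moreover, $d$ can be replaced by an effective degree, which is at most of order $\sqrt d$ for bipartite graphs and can be bounded for dense graphs. Theorem 3 shows that the rate in (2) is minimax optimal in all of $\vartheta,d,m,p,n$, and it gives the optimal rate under an added spectral bound. Theorem 1 shows that a new estimator is needed. On one family of distributions, the TLX estimator and the blockwise graphical Lasso need order $d^2m^2$ observations, whereas ours needs order $d^2m\log(m+1)\log(mp)$.

The new idea is to learn the penalty. The right norm for the coefficients at node $k$ depends on the unknown diagonal block of $\Theta$ at $k$. We start from a crude convex body containing its unit ball. We then retain only those points that extend to an additive function with small sample variance and small current penalty, and repeat.

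The construction has several antecedents. Kelner et al. (2024) learn scalar weights for the Lasso from the design. Our recursion resembles bound tightening (Gleixner et al., 2017) and lift-and-project relaxations (Lovász and Schrijver, 1991) in optimization. The columnwise loss is that of Liu and Luo (2015), and the final error identity comes from Cai, Liu and Luo (2011).

Section 2 sets up the model and defines the effective degree. Section 3 examines fixed penalties and constructs the estimator. Section 4 gives its convergence rate, and Section 5 gives the lower bounds. Proofs are collected in the supplementary material at the end.

## 2 Discrete additive precision operator

Subsection 2.1 recalls the coordinates used by TLX. Subsection 2.2 introduces the quantity that governs our rate. Throughout, $p\ge2$, $d\ge1$, and $c,C,C_0,C_1$ denote positive absolute constants.

### 2.1 Vertex representation

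Let $V(x)=(1\{x=1\},\dots,1\{x=m\})^\top$, and let $\mathbf V(X)\in\mathbb R^{mp}$ stack $V(X^1),\dots,V(X^p)$. As in TLX, we assume that $\Sigma=\operatorname{var}\mathbf V(X)$ is invertible. Then $\Theta=\Sigma^{-1}$ is the vertex representation of the DAPO. We write $\Theta_{[i,j]}$ for its $m\times m$ blocks, $\Theta_{uv}$ for its entries and $\theta_u=\Theta e_u$ for its columns. For $i\ne j$, we have $(i,j)\in\mathcal E$ exactly when $\Theta_{[i,j]}\ne0$.

A vector $b\in\mathbb R^{mp}$ with blocks $b_{[k]}$ represents the additive function $\sum_k\phi_k(X^k)$, where $\phi_k=b_{[k]}^\top V$. With $\|y\|_A=(y^\top Ay)^{1/2}$, its variance is $\|b\|_\Sigma^2$. The matrix $J=I_m+\mathbf 1\mathbf 1^\top$ removes the special role of level $0$, since
$$\|b_{[k]}\|_{J^{-1}}^2=\min_{t\in\mathbb R}\sum_{a=0}^m\{\phi_k(a)-t\}^2,\qquad \|V(a)-V(a')\|_J^2=2\quad(a\ne a').\tag{3}$$

Let $\Gamma=(\Sigma\otimes I+I\otimes\Sigma)/2$, and let $[\mathcal S]$ index the entries in the nonzero blocks of $\Theta$. TLX define $\kappa_\Gamma$ as the largest absolute row sum of $(\Gamma_{[\mathcal S],[\mathcal S]})^{-1}$.

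**Lemma 1.** *We have $m+1\le\|\Theta\|_\infty\le\kappa_\Gamma$.*

Thus the number of levels affects both (1) and (2) through the scale of $\Theta$. The bound (2) shows that it has no further polynomial effect on the rate.

### 2.2 Effective degree

Fix $\vartheta\ge\|\Theta\|_\infty$ and set $A_k=\Theta_{[k,k]}+\vartheta J$. Let $\mathcal L_i$ be the span of the $m$ columns of $\Theta$ that belong to node $i$.

**Definition 1.** The effective degree is
$$s(\vartheta)=\max_i\ \sup\Big\{\sum_{k=1}^p\|b_{[k]}\|_{A_k^{-1}}:\ b\in\mathcal L_i,\ \|b\|_\Sigma\le1\Big\}.$$

**Lemma 2.** *Suppose $\mathcal G$ has degree at most $d$ and chromatic number $\chi$. Then:*

1. *$s(\vartheta)\le\sqrt{(d+1)\chi}\le d+1$.*
2. *If $\Theta\preceq\Lambda\, I_p\otimes J$, then $s(\vartheta)\le\sqrt{(d+1)\Lambda/\vartheta}$.*
3. *$s(\vartheta)\le\max_i\sum_k\|\Theta_{[k,k]}^{-1/2}\Theta_{[k,i]}\Theta_{[i,i]}^{-1/2}\|_{\rm op}$.*

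The matrices $A_k$ can be far from isotropic. This happens when a coarse grouping of the levels satisfies an almost exact additive relation.

**Example 1.** Let $d\ge5$, $\vartheta\ge300(m+1)$ and $0\le\delta\le1/2$. Put $g=2\lfloor(d+1)/4\rfloor$ and $\varepsilon=8/(g^2\vartheta)$. Generate $Y\in\{-1,1\}^{2g}$ in two halves of length $g$. With probability $1-\varepsilon$, the halves are independent and uniform among sign vectors with sum zero. With probability $\varepsilon$, each half is constant, and the two constants are fair signs with correlation $\delta$.

Split the levels into sets $H_-\ni0$ and $H_+$, with $|H_+|=\lceil m/2\rceil$. Given $Y$, draw the $X^k$ independently and uniformly from $H_+$ or $H_-$, according to the sign of $Y^k$. Let $\iota\in\mathbb R^m$ be the indicator of $H_+$. Then $\|\Theta\|_\infty\le\vartheta$, and $\Theta_{[i,j]}=c_{ij}\iota\iota^\top$ for $i\ne j$, where
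$$c_{ij}\ge\frac\vartheta4\ \text{ within a half},\qquad c_{ij}=-\frac{\vartheta\delta}{2(1-\delta^2)}\ \text{ between the halves}.\tag{4}$$

## 3 Penalized estimation

We observe $n$ independent copies of $X$. Subsection 3.1 shows what limits the standard estimators, and Subsection 3.2 constructs the new one.

### 3.1 Fixed penalties

Let $\nu$ be a norm on $m\times m$ matrices with $m^{-1}\sum_{a,a'}|M_{aa'}|\le\nu(M)\le\|M\|_{\rm F}$. This covers the Frobenius norm and, after rescaling, the entrywise $\ell_1$ norm and the sum of the Euclidean column norms. Put $\operatorname{pen}(B)=\sum_{i\ne j}\nu(B_{[i,j]})$ and consider
$$\tfrac12\operatorname{tr}(B^\top SB)-\operatorname{tr}B+\lambda\operatorname{pen}(B),\qquad \operatorname{tr}(SB)-\log\det B+\lambda\operatorname{pen}(B).\tag{5}$$
The first criterion is minimized over all matrices or over symmetric matrices, and the second over positive definite matrices. When $S$ is the sample covariance and $\nu$ is the Frobenius norm, these include the TLX estimator and the blockwise graphical Lasso.

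**Theorem 1.** *Let $p\ge d+1$. Let $X$ consist of $\lfloor p/(2g)\rfloor$ independent copies of Example 1 with $\delta=0$, the remaining nodes being independent and uniform. Let $S\succeq0$ have rank at most $n\le mp/2$, and let $\lambda\ge0$ be arbitrary. If a minimizer $\tilde\Theta$ of either criterion in (5) satisfies $\|\tilde\Theta-\Theta\|_\infty\le\vartheta/8$, then $n\ge c\,d^2m^2$.*

The statement is deterministic, so it covers every data-dependent choice of $\lambda$.

### 3.2 D-trace estimator with a learned penalty

The procedure takes three numbers $\vartheta,s,R\ge1$ as input.

**Assumption 1.** $\|\Theta\|_\infty\le\vartheta$, $\ s(\vartheta)\le s$, and $\Theta_{[k,k]}\preceq R\vartheta J$ for all $k$.

Whenever $\vartheta\ge\|\Theta\|_\infty$, the assumption holds with $s=d+1$ and $R=m$. It therefore restricts only the tuning.

Pair the observations to form independent copies of $D=\{\mathbf V(X)-\mathbf V(X')\}/\sqrt2$, which satisfies $EDD^\top=\Sigma$. Fix an integer $1\le T\le m$. Let $\hat\Sigma$ be the average of $DD^\top$ over $\lfloor n/4\rfloor$ pairs. Let $\hat\Sigma_1,\dots,\hat\Sigma_T$ be the averages over further disjoint batches of $\lfloor n/(4T)\rfloor$ pairs each.

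Put $\mathcal O=\{y\in\mathbb R^m:\|y\|_{(\vartheta J)^{-1}}\le1\}$. Starting from $\mathcal C_k^0=\sqrt{2R}\,\mathcal O$, define
$$\begin{aligned}\mathcal B^\ell&=\Big\{b:\ b_{[k]}\in w_k\,\mathcal C_k^\ell\text{ for all }k,\text{ for some }w_k\ge0\text{ with }\sum_kw_k\le s\Big\},\\ \mathcal C_k^{\ell}&=\mathcal O+\big\{b_{[k]}:\ b\in\mathcal B^{\ell-1},\ \|b\|_{\hat\Sigma_\ell}\le2\big\},\qquad \ell=1,\dots,T.\end{aligned}\tag{6}$$
These sets are compact, convex and symmetric, with nonempty interior. Let $\rho$ be the norm with unit ball $\mathcal B^T$, and let $\rho_*$ be its dual. Thus $s\rho$ is a group-Lasso penalty whose $k$th unit ball is $\mathcal C_k^T$. We estimate column $u$ by any
$$\hat\theta_u\in\arg\min_b\Big\{\tfrac12b^\top\hat\Sigma b-e_u^\top b+\tfrac{\lambda_n}{2}\rho(b)^2\Big\}.\tag{7}$$
The criterion is coercive for $\lambda_n>0$, so a minimizer always exists.

> **Algorithm 1** (D-trace with a learned penalty)
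>
> Input: the sample and $\vartheta,s,R,T,\lambda_n$.
>
> 1. Compute $\hat\Sigma,\hat\Sigma_1,\dots,\hat\Sigma_T$.
> 2. For $u=1,\dots,mp$, solve (7) with the penalty defined by (6).
> 3. Return the matrix $\hat\Theta$ with entries $(e_v^\top\hat\theta_u+e_u^\top\hat\theta_v)/2$.

The sets in (6) need not be computed explicitly. For $\ell\ge1$ and $w\ge0$, we have $y\in w\,\mathcal C_k^\ell$ exactly when there are $b$ and $w_1,\dots,w_p\ge0$ with
$$\|y-b_{[k]}\|_{(\vartheta J)^{-1}}\le w,\qquad \|b\|_{\hat\Sigma_\ell}\le2w,\qquad \sum_jw_j\le sw,\qquad b_{[j]}\in w_j\,\mathcal C_j^{\ell-1}\ \text{ for all }j.$$
Unrolling this description makes (7) a second-order cone program with $O(mp^{T+1})$ variables. Its size is polynomial for fixed $T$ and quasi-polynomial for $T=\lceil\log(m+1)\rceil$.

## 4 Convergence rate

The learned penalty assigns a small norm to each true column and a small dual norm to the corresponding noise.

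**Lemma 3.** *Suppose Assumption 1 holds, $\tau>1$, and*
$$n\ge C\,TR^{1/T}s^2\vartheta L,\qquad \lambda_n=C_0\,s\sqrt{\vartheta L/n},\tag{8}$$
*where $C$ and $C_0$ are sufficiently large. Then, with probability at least $1-p^{1-\tau}$,*
$$\rho(\theta_u)\le\Theta_{uu}^{1/2}\quad\text{and}\quad\rho_*(\hat\Sigma\theta_u-e_u)\le\lambda_n\Theta_{uu}^{1/2}\qquad\text{for all }u.$$

This leads to our main result.

**Theorem 2.** *Under the conditions of Lemma 3, with probability at least $1-p^{1-\tau}$, every output of Algorithm 1 satisfies*
$$|\hat\Theta_{uv}-\Theta_{uv}|\le6\lambda_n\sqrt{\Theta_{uu}\Theta_{vv}}\qquad\text{for all }u,v.$$
*In particular,*
$$\|\hat\Theta-\Theta\|_\infty\le6C_0\,\vartheta^{3/2}s\sqrt{\frac{\log(6m^2)+\tau\log p}{n}}.$$

On this event, the set $\hat{\mathcal E}=\{(i,j):i\ne j,\ \|\hat\Theta_{[i,j]}\|_\infty>6\lambda_n\vartheta\}$ contains no false edge. It equals $\mathcal E$ if every edge has $\|\Theta_{[i,j]}\|_\infty>12\lambda_n\vartheta$.

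**Corollary 1.** *Suppose $\mathcal G$ has degree at most $d$. With suitable inputs, each bound below holds with probability at least $1-p^{1-\tau}$.*

*(i) If $n\ge CTm^{1/T}\kappa_\Gamma d^2L$, then $\|\hat\Theta-\Theta\|_\infty\le C\kappa_\Gamma^{3/2}d\sqrt{L/n}$.*

*(ii) If $\|\Theta\|_\infty\le\vartheta$, $\mathcal G$ has chromatic number $\chi$, and $n\ge CTm^{1/T}\vartheta d\chi L$, then $\|\hat\Theta-\Theta\|_\infty\le C\vartheta^{3/2}\sqrt{d\chi L/n}$.*

*(iii) Suppose every level has marginal probability at least $\alpha$, and $\sum_k\operatorname{var}\phi_k(X^k)\le K\operatorname{var}\sum_k\phi_k(X^k)$ for all functions $\phi_k$. If $T=1$ and $n\ge CKdL/\alpha$, then $\|\hat\Theta-\Theta\|_\infty\le C(K/\alpha)^{3/2}\sqrt{dL/n}$.*

Part (i) is the direct counterpart of (1), and it uses neither irrepresentability nor $\kappa_\Sigma$. Already at $T=1$, it replaces $\kappa_\Gamma^2m^4$ by $\kappa_\Gamma m$ in the sample size. For $T=\lceil\log(m+1)\rceil$, the factor $Tm^{1/T}$ is at most $C\log(m+1)$.

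In the setting of Theorem 1 with $\vartheta=300(m+1)$, our estimator therefore reaches accuracy $\vartheta/8$ from $Cd^2m\log(m+1)\log(mp)$ observations. When $p\ge2d^2m$, the estimators in (5) need order $d^2m^2$.

## 5 Minimax optimality

For $\vartheta\le\Lambda\le\infty$, let $\mathcal P(d,\vartheta,\Lambda)$ be the class of distributions on $\{0,\dots,m\}^p$ with degree at most $d$ and
$$\|\Theta\|_\infty\le\vartheta,\qquad \Theta\preceq\Lambda\,I_p\otimes J.$$
The choice $\Lambda=\infty$ imposes no spectral condition. Define
$$\omega=\min(d,\Lambda/\vartheta),\qquad r_n=\sqrt{\frac{d\,\omega\,\vartheta\log(mp)}{n}}.$$

**Theorem 3.** *Let $d\ge5$, $p\ge(d+1)^2$, $\vartheta\ge300(m+1)$ and $n\ge1$.*

*(i) For every estimator $\tilde\Theta$, there is a distribution in $\mathcal P(d,\vartheta,\Lambda)$ under which*
$$\Pr\big\{\|\tilde\Theta-\Theta\|_\infty\ge c\,\vartheta\min(1,r_n)\big\}\ge1/3.$$

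*(ii) Every estimator of $\mathcal E$ errs with probability at least $1/3$ under some distribution in $\mathcal P(d,\vartheta,\infty)$ all of whose edges satisfy*
$$\|\Theta_{[i,j]}\|_\infty\ge c\,\vartheta\min\{1,\ d\sqrt{\vartheta\log(p)/n}\}.$$

By Lemma 1, the condition on $\vartheta$ is, up to its constant, necessary for the class to be nonempty.

To match part (i), apply Theorem 2 with $\tau=2$, $s=2\sqrt{d\omega}$, $R=\min(m,\Lambda/\vartheta)$ and $T=\lceil\log(R+1)\rceil$. It gives error $C\vartheta r_n$ whenever $r_n^2\log(R+1)\le c$. In this range the minimax rate is therefore
$$\vartheta\sqrt{\frac{d\,\min(d\vartheta,\Lambda)\log(mp)}{n}}.$$
For $\Lambda=\infty$, this is the rate in (2). For $r_n\ge1$, the zero matrix attains the lower bound. In the remaining window of sample sizes, our bounds differ by at most a factor $C\sqrt{\log(R+1)}$, and we do not close this gap. There is no gap if $m$ or $\Lambda/\vartheta$ is bounded.

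Part (ii) shows that the edge strength required by $\hat{\mathcal E}$ has the optimal order on $\mathcal P(d,\vartheta,\infty)$ when (8) holds and $\log m=O(\log p)$.

## Supplementary material

### S.1 Tools

For a real random variable $Z$, write $[Z]_L=(E|Z|^L)^{1/L}$. Since $\tau>1$, we have $L\ge2$ and $p^{1/L}\le e$. We use three known inequalities.

**(a)** (Pinelis, 1994, Theorem 4.1.) If $\xi_1,\dots,\xi_N$ are i.i.d. centered vectors in a Hilbert space with $\|\xi_1\|\le B$, then
$$\Big[\big\|N^{-1}\textstyle\sum_t\xi_t\big\|\Big]_L\le C\big\{(L\,E\|\xi_1\|^2/N)^{1/2}+LB/N\big\}.$$

**(b)** (Tropp, 2012, Theorem 1.1.) If $Z_1,\dots,Z_N\in\mathbb R^m$ are i.i.d. with $EZ_1Z_1^\top=I$ and $\|Z_1\|_2^2\le B$, then
$$\Pr\big\{\|N^{-1}\textstyle\sum_tZ_tZ_t^\top\|_{\rm op}\ge4\big\}\le m(e^3/4^4)^{N/B}\le me^{-2N/B}.$$

**(c)** (Fano's inequality; see Tsybakov, 2009, Section 2.7.) Suppose $M\ge6$ and $\mathrm{KL}(P_j\|P_0)\le\frac14\log M$ for $j=1,\dots,M$. Then every rule for identifying $j$ errs, under some $P_j$, with probability at least $\frac34-\log2/\log M>\frac13$.

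We also use a change of basis. Let $U(x)=U(0)+GV(x)$ with $G$ invertible, and let $\Omega$ be the inverse covariance matrix of $(U(X^k))_k$. Then
$$\Theta_{[i,j]}=G^\top\Omega_{[i,j]}G.\tag{9}$$

### S.2 Proofs for Section 2

*Proof of Lemma 1.* Let $\pi$ be the law of $X^k$. We have $\Theta_{[k,k]}\succeq\Sigma_{[k,k]}^{-1}$, and the latter matrix has diagonal entries $1/\pi_a+1/\pi_0$. Some level has probability at most $1/(m+1)$, which gives the lower bound.

For the upper bound, $\Gamma\operatorname{vec}\Theta=\operatorname{vec}I$ and $\Theta$ vanishes off $[\mathcal S]$. Hence $(\operatorname{vec}\Theta)_{[\mathcal S]}=(\Gamma_{[\mathcal S],[\mathcal S]})^{-1}(\operatorname{vec}I)_{[\mathcal S]}$, whose entries are at most $\kappa_\Gamma$ in absolute value. ∎

*Proof of Lemma 2.* For a set $F$ of nodes, Cauchy–Schwarz gives $(y^\top b_{[F]})^2\le(y^\top\Theta_{[F,F]}y)\|b\|_\Sigma^2$ for all $y$. Hence $\|b_{[F]}\|_{\Theta_{[F,F]}^{-1}}\le\|b\|_\Sigma$. If $F$ is a color class, then $\Theta_{[F,F]}$ is block diagonal. Summing over the classes and using $A_k\succeq\Theta_{[k,k]}$ gives
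$$\sum_k\|b_{[k]}\|_{A_k^{-1}}^2\le\chi\|b\|_\Sigma^2.$$
If $\Theta\preceq\Lambda I_p\otimes J$, then $\Sigma\succeq\Lambda^{-1}I_p\otimes J^{-1}$. Since $A_k\succeq\vartheta J$, the same inequality holds with $\Lambda/\vartheta$ in place of $\chi$.

A vector in $\mathcal L_i$ has at most $d+1$ nonzero blocks, and $\chi\le d+1$. Parts 1 and 2 now follow from Cauchy–Schwarz. For part 3, each $b\in\mathcal L_i$ has blocks $b_{[k]}=\Theta_{[k,i]}\Theta_{[i,i]}^{-1/2}y$ for some $y$ with $\|y\|_2=\|b\|_\Sigma$. Use $A_k\succeq\Theta_{[k,k]}$ in each term. ∎

*Verification of Example 1.* Treating separately the vectors that are constant on each half and their orthogonal complement gives
$$W:=(\operatorname{var}Y)^{-1}=\frac{g-1}{(1-\varepsilon)g}\,I_2\otimes\Big(I_g-\frac{\mathbf 1\mathbf 1^\top}{g}\Big)+\frac{\vartheta}{8(1-\delta^2)}\begin{pmatrix}1&-\delta\\-\delta&1\end{pmatrix}\otimes\mathbf 1\mathbf 1^\top .$$
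The entries of the first term are at most $2$ in absolute value.

Let $U$ be an orthonormal basis of the centered functions of $X^k$ whose first member is $Y^k$. The other members have conditional mean zero given $Y$ and the other nodes. Therefore
$$\Omega_{[i,j]}=W_{ij}e_1e_1^\top+1\{i=j\}(I-e_1e_1^\top).$$
Since $G^\top e_1=2\iota$, formula (9) gives $c_{ij}=4W_{ij}$, which proves (4).

Each level has probability at least $1/(2m)$, so the diagonal entries of $G^\top G=\Sigma_{[k,k]}^{-1}$ are at most $4m$. The diagonal entries of $\Theta$ are thus at most $2\vartheta/3+8+4m\le\vartheta$. Since $\Theta$ is positive definite, this bounds all its entries. ∎

### S.3 Proof of Theorem 1

We use a rank argument in the spirit of Welch (1974). Let $Q$ be the orthogonal projection onto the kernel of $S$. Then
$$\operatorname{tr}Q\ge mp/2,\qquad \operatorname{pen}(Q)\le\sum_{i\ne j}\|(I-Q)_{[i,j]}\|_{\rm F}\le p\sqrt n.$$
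Compare $\tilde\Theta$ with $t\tilde\Theta$ for $t$ near $1$, and with $\tilde\Theta+tQ$ for small $t>0$. For the first criterion, optimality gives
$$\lambda\operatorname{pen}(\tilde\Theta)\le\operatorname{tr}\tilde\Theta,\qquad \operatorname{tr}Q\le\lambda\operatorname{pen}(Q).$$
For the second, it gives
$$\lambda\operatorname{pen}(\tilde\Theta)\le mp,\qquad \operatorname{tr}(\tilde\Theta^{-1}Q)\le\lambda\operatorname{pen}(Q),$$
and Cauchy–Schwarz gives $(\operatorname{tr}Q)^2\le\operatorname{tr}(\tilde\Theta^{-1}Q)\operatorname{tr}\tilde\Theta$. Eliminating $\lambda$ yields, in both cases,
$$\operatorname{pen}(\tilde\Theta)\le\frac{4\sqrt n}{m}\operatorname{tr}\tilde\Theta.\tag{10}$$

Suppose $\|\tilde\Theta-\Theta\|_\infty\le\vartheta/8$. Then $\operatorname{tr}\tilde\Theta\le9mp\vartheta/8$. At least $p/2$ nodes belong to copies of Example 1, and each has $g-1\ge d/6$ other nodes in its half. By (4), each corresponding block of $\tilde\Theta$ has at least $m^2/4$ entries of size at least $\vartheta/8$. Hence $\operatorname{pen}(\tilde\Theta)\ge pdm\vartheta/384$, and (10) gives $\sqrt n\ge dm/1728$. ∎

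### S.4 Proof of Lemma 3

Let $N=\lfloor n/(4T)\rfloor$, and let $E_k$ be the $mp\times m$ matrix with $E_k^\top b=b_{[k]}$. By (3) and $\|\Theta\|_\infty\le\vartheta$, we have $\|D_{[k]}\|_{A_k}^2\le(4\vartheta+2\vartheta)/2$. Together with Definition 1, this gives
$$\|D_{[k]}\|_{A_k}\le\sqrt{3\vartheta},\qquad |z^\top D|\le s\sqrt{3\vartheta}\,\|z\|_\Sigma\quad(z\in\mathcal L_i).\tag{11}$$

*Step 1: the sets contain the true columns.* The vector $Z=\Theta_{[k,k]}^{-1/2}E_k^\top\Theta D$ satisfies $EZZ^\top=I$. By (11), $\|Z\|_2^2\le3s^2\vartheta$. By (b), (8) and $T\le m$, the event
$$\|z\|_{\hat\Sigma_\ell}\le2\|z\|_\Sigma\qquad\text{for all }k,\ z\in\mathcal L_k,\ 1\le\ell\le T\tag{12}$$
fails with probability at most $Tmp\,e^{-L}\le p^{1-\tau}/6$.

On (12), we claim that $\mathcal C_k^\ell\supseteq\{y:\|y\|_{A_k^{-1}}\le1\}$ for all $k$ and $\ell$. By Definition 1, the claim at stage $\ell$ implies
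$$\{z\in\mathcal L_i:\|z\|_\Sigma\le1\}\subseteq\mathcal B^\ell\qquad\text{for all }i.\tag{13}$$
The claim holds for $\ell=0$ because $A_k\preceq2R\vartheta J$. Assume it at stage $\ell-1$, and let $\|y\|_{A_k^{-1}}\le1$. Put $x=A_k^{-1}y$ and $z=\Theta E_kx\in\mathcal L_k$. Then
$$y=\vartheta Jx+z_{[k]},\qquad \|\vartheta Jx\|_{(\vartheta J)^{-1}}^2+\|z\|_\Sigma^2=x^\top A_kx\le1.$$
Thus $\vartheta Jx\in\mathcal O$. Also $z\in\mathcal B^{\ell-1}$ by (13), and $\|z\|_{\hat\Sigma_\ell}\le2$ by (12). So $y\in\mathcal C_k^\ell$, which completes the induction. Since $\|\theta_u\|_\Sigma^2=\Theta_{uu}$, the inclusion (13) at stage $T$ gives $\rho(\theta_u)\le\Theta_{uu}^{1/2}$.

*Step 2: the noise in one block.* Let $\Sigma'$ be an average of $N'\ge s^2\vartheta L$ independent copies of $DD^\top$. Fix $z\in\mathcal L_i$ and put $r=(\Sigma-\Sigma')z$. By (11), the $A_k$-norm of $D_{[k]}D^\top z$ has second moment at most $3\vartheta\|z\|_\Sigma^2$ and is bounded by $3s\vartheta\|z\|_\Sigma$. Centering and applying (a) gives
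$$\big[\|r_{[k]}\|_{A_k}\big]_L\le C_1\sqrt{\vartheta L/N'}\,\|z\|_\Sigma.\tag{14}$$

*Step 3: the sets shrink in each fixed direction.* Let $h_k^\ell(y)=\sup_{x\in\mathcal C_k^\ell}x^\top y$. The support function of $\mathcal B^\ell$ is $h^\ell(r)=s\max_kh_k^\ell(r_{[k]})$. Define the deterministic number
$$a_\ell=\max_k\ \sup_{\|y\|_{A_k}\le1}\big[h_k^\ell(y)\big]_L .$$
The supremum is outside the expectation, and we do not condition on (12). Clearly $a_0\le\sqrt{2R}$.

Suppose the matrix $\Sigma'$ of Step 2 is independent of $\hat\Sigma_1,\dots,\hat\Sigma_\ell$. Conditioning on $r$ gives
$$E\,h^\ell(r)^L\le s^L\sum_kE\,h_k^\ell(r_{[k]})^L\le(sa_\ell)^L\sum_kE\|r_{[k]}\|_{A_k}^L.$$
Hence, by (14),
$$\big[h^\ell\{(\Sigma-\Sigma')z\}\big]_L\le\eta(N')\,a_\ell\,\|z\|_\Sigma,\qquad\text{where }\eta(N')=eC_1s\sqrt{\vartheta L/N'}.\tag{15}$$
For $C$ large enough, (8) gives $N\ge s^2\vartheta L$ and $\eta(N)\le\frac12R^{-1/(2T)}$.

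Now fix $\ell\ge1$, a node $k$ and a vector $y$ with $\|y\|_{A_k}\le1$. Put $z=\Theta E_ky$, so that $z\in\mathcal L_k$ and $\|z\|_\Sigma\le1$. Let $r=(\Sigma-\hat\Sigma_\ell)z$. For every $b$,
$$b_{[k]}^\top y=b^\top\Sigma z=b^\top\hat\Sigma_\ell z+b^\top r.$$
The support function of $\mathcal O$ at $y$ is $\|y\|_{\vartheta J}\le1$. Definition (6) therefore gives
$$h_k^\ell(y)\le1+2\|z\|_{\hat\Sigma_\ell}+h^{\ell-1}(r).\tag{16}$$
For the middle term,
$$\|z\|_{\hat\Sigma_\ell}^2=\|z\|_\Sigma^2-z^\top r\le1+\sum_j\|z_{[j]}\|_{A_j^{-1}}\|r_{[j]}\|_{A_j}.$$
By Definition 1 and (14), the right side has $[\cdot]_L$-norm at most $1+\eta(N)\le2$. Thus $[\|z\|_{\hat\Sigma_\ell}]_L\le\sqrt2$. The bound (15) applies to the last term of (16), because $\hat\Sigma_\ell$ is independent of $\mathcal B^{\ell-1}$. We obtain $a_\ell\le4+\eta(N)a_{\ell-1}$, and consequently
$$a_T\le8+\eta(N)^T\sqrt{2R}\le9.$$

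*Step 4: the final batch.* Since $\rho_*=h^T$ and $\Sigma\theta_u=e_u$, formula (15) with $\Sigma'=\hat\Sigma$ gives
$$\big[\rho_*(\hat\Sigma\theta_u-e_u)\big]_L\le9\,\eta(\lfloor n/4\rfloor)\,\Theta_{uu}^{1/2}\le e^{-1}\lambda_n\Theta_{uu}^{1/2}$$
for $C_0$ large enough. By Markov's inequality and a union bound, the second assertion of the lemma fails with probability at most $mp\,e^{-L}\le p^{1-\tau}/6$. Adding the failure probability of (12) completes the proof. ∎

### S.5 Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* Work on the event of Lemma 3, and put $\sigma_u=\Theta_{uu}^{1/2}$. The unpenalized loss in (7) is convex, with gradient $\hat\Sigma\theta_u-e_u$ at $\theta_u$. Comparing the criterion at $\hat\theta_u$ and at $\theta_u$, and dividing by $\lambda_n$, gives
$$\tfrac12\rho(\hat\theta_u)^2\le\tfrac12\sigma_u^2+\sigma_u\{\rho(\hat\theta_u)+\sigma_u\}.$$
Hence $\rho(\hat\theta_u)\le3\sigma_u$. The optimality condition for (7) then gives
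$$\rho_*(\hat\Sigma\hat\theta_u-e_u)\le\lambda_n\rho(\hat\theta_u)\le3\lambda_n\sigma_u.$$
Finally,
$$e_v^\top(\hat\theta_u-\theta_u)=\theta_v^\top(\hat\Sigma\hat\theta_u-e_u)-\hat\theta_u^\top(\hat\Sigma\theta_v-e_v).$$
Each term on the right is at most $3\lambda_n\sigma_u\sigma_v$ in absolute value. Symmetrization preserves the resulting bound. ∎

*Proof of Corollary 1.* For (i), take $(\vartheta,s,R)=(\kappa_\Gamma,d+1,m)$. For (ii), take $s=\sqrt{(d+1)\chi}$ and $R=m$. Assumption 1 follows from Lemmas 1 and 2.

For (iii), formula (3) gives $\operatorname{var}\phi_k(X^k)\ge\alpha\|b_{[k]}\|_{J^{-1}}^2$, so $\Theta\preceq(K/\alpha)I_p\otimes J$. By Lemma 2, Assumption 1 holds with $(\vartheta,s,R)=(2K/\alpha,\sqrt d,1)$. In each case, apply Theorem 2. ∎

### S.6 Proof of Theorem 3

For part (i), we construct additive relations that hold except on rare events. The precision matrix then depends on the reciprocals of the probabilities of those events.

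*Step 1: a law with exact additive relations.* Put $q=\max\{1,\lfloor\sqrt{(d-1)/\omega}\rfloor\}$. For this part, let $g\in\{d-1,d\}$ have the same parity as $q$. Define vectors indexed by $0,\dots,g$ by
$$\beta=(1,-1/q,\dots,-1/q)^\top,\qquad y=(1,-1,\dots,-1)^\top,$$
and put $\zeta=\beta^\top y=1+g/q$. We have $g\ge4$ and $q^2\le g$. Since $\frac12\sqrt{(d-1)/\omega}\le q\le\sqrt{d/\omega}$, we also have
$$\zeta\ge\max\big(3,\tfrac45\sqrt{d\omega}\big),\qquad \|\beta\|_2^2\le6\omega,\qquad \|\beta\|_2\|y\|_2\le2\zeta.\tag{17}$$

Group the levels into $m'=\lceil m/2\rceil$ pairs $\{2a-2,2a-1\}$. Let $x\mapsto\bar x$ swap the two levels of each pair and fix the unpaired level, if there is one. Put $f_a=1_{\{2a-1\}}-1_{\{2a-2\}}$.

Define a law $P_*$ for $(X^0,\dots,X^g)$ as follows. Draw $X^0$ uniformly, and copy it to a uniformly chosen set of $q$ of the other nodes. Match the remaining $g-q$ nodes uniformly at random. Give each matched pair the values $(x,\bar x)$, with an independent uniform $x$ for each pair.

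Choose a basis $U$ of centered functions that is orthonormal for the uniform law. Take it to consist of the odd functions $\sqrt{(m+1)/2}\,f_a$ and of even functions, meaning those with $\phi(\bar x)=\phi(x)$. Under $P_*$, different basis functions are uncorrelated, whichever nodes they are evaluated at. For a single basis function, the covariance matrix across nodes is $S^+$ if it is even and $S^-$ if it is odd. These matrices have unit diagonal and
$$S^\pm_{0k}=\frac qg,\qquad S^\pm_{kl}=\frac{q(q-1)\pm(g-q)}{g(g-1)}\qquad(k,l\ge1,\ k\ne l).$$
On the span of $e_0$ and $g^{-1/2}\sum_{k\ge1}e_k$, the matrices $S^-$ and $S^+$ act respectively as
$$\begin{pmatrix}1&q/\sqrt g\\q/\sqrt g&q^2/g\end{pmatrix},\qquad\begin{pmatrix}1&q/\sqrt g\\q/\sqrt g&\{q^2+2(g-q)\}/g\end{pmatrix}.$$
The first has rank one and trace at least $1$. The second has determinant at least $1$ and trace at most $4$. On the orthogonal complement, the eigenvalues of $S^\pm$ are at least $1-2/(g-1)\ge1/3$. Thus $S^+\succeq I/4$, the kernel of $S^-$ is spanned by $\beta$, and the other eigenvalues of $S^-$ are at least $1/4$.

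*Step 2: rare violations.* Under $Q_a$, let $X^0$ be uniform on pair $a$, and let $X^k=\overline{X^0}$ for all $k\ge1$. Put $\varepsilon=24/(\vartheta\zeta^2)$. For $\varepsilon_a\in[\varepsilon,2\varepsilon]$, consider the mixture
$$wP_*+\sum_{a=1}^{m'}\varepsilon_aQ_a,\qquad w=1-\sum_a\varepsilon_a.$$
Since $(m+1)\varepsilon\le1/100$, we have $w\ge1/2$.

The mixture is invariant under swapping the two levels of any one pair at all nodes simultaneously. Its covariance matrix in the basis $U$ is therefore block diagonal, with one block for the even functions and one block for each $a$. The even block is at least $wI/4$. Block $a$ equals
$$wS^-+\tfrac12(m+1)\varepsilon_a\,yy^\top.$$
Let $\Pi=I-y\beta^\top/\zeta$ and $H=\Pi^\top(S^-)^\dagger\Pi$, where $\dagger$ denotes the Moore–Penrose inverse. Using $S^-\beta=0$, $\Pi y=0$ and $\beta^\top\Pi=0$, direct multiplication shows that the inverse of block $a$ is
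$$\frac{2\beta\beta^\top}{(m+1)\varepsilon_a\zeta^2}+\frac Hw.\tag{18}$$
By (17), $\|\Pi\|_{\rm op}\le3$, so $0\preceq H\preceq36I$.

For the basis $U$, we have $G^\top G=(m+1)J$. Since $|\beta_k|\le1$, formulas (9), (17) and (18) give
$$\|\Theta\|_\infty\le\frac\vartheta6+144(m+1)\le\vartheta,\qquad \Theta\preceq\Big\{\frac{\omega\vartheta}2+72(m+1)\Big\}I\otimes J\preceq\Lambda\, I\otimes J.$$

Let $v_a=V(2a-1)-V(2a-2)$. The vector $Gv_a$ has a single nonzero coordinate, equal to $\sqrt{2(m+1)}$ and corresponding to $f_a$. Hence
$$\psi_a:=v_a^\top\Theta_{[0,0]}v_a=\frac\vartheta6\cdot\frac{\varepsilon}{\varepsilon_a}+\frac{2(m+1)H_{00}}{w}.\tag{19}$$

*Step 3: testing.* Take $p'=\lfloor p/(d+1)\rfloor$ independent copies of this construction, and make the remaining nodes independent and uniform. Every resulting law belongs to $\mathcal P(d,\vartheta,\Lambda)$. The reference law has $\varepsilon_a=\varepsilon$ everywhere. An alternative raises one $\varepsilon_a$ in one copy to $(1+\delta)\varepsilon$, where $0<\delta\le1$. There are $M=p'm'\ge6$ alternatives, and $\log M\ge\frac14\log(mp)$.

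Take two distinct alternatives, and consider the quantity $\psi_a$ perturbed by the first. The first terms in (19) differ by at least $\vartheta\delta/12$. The second terms differ by at most $288(m+1)\delta\varepsilon\le\vartheta\delta/100$. Since $\|v_a\|_1\le2$, the two precision matrices are at least $\vartheta\delta/96$ apart in $\|\cdot\|_\infty$.

Revealing the mixture component can only increase the Kullback–Leibler divergence. Bounding it by the chi-square divergence of the component labels shows that each alternative has $n$-sample divergence at most
$$n(\delta^2\varepsilon+\delta^2\varepsilon^2/w)\le2n\delta^2\varepsilon$$
from the reference law. Choose $\delta=\min\{1,(\log M/(8n\varepsilon))^{1/2}\}$. By (17), $\delta\ge c\min(1,r_n)$. An estimator with error below $\vartheta\delta/192$ identifies the alternative, so (c) proves part (i).

For part (ii), use $p'$ independent copies of Example 1, with its values of $g$ and $\varepsilon$. Again make the remaining nodes independent and uniform. The reference law has $\delta=0$ in every copy. Alternative $j$ sets
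$$\delta=\min\big\{\tfrac12,\ (\log p'/(4n\varepsilon))^{1/2}\big\}$$
in copy $j$ only. These laws belong to $\mathcal P(d,\vartheta,\infty)$. By (4), they have distinct graphs, and all their edges have strength at least $\vartheta\delta/2$. Revealing the mixture component and the two signs bounds each divergence by $n\varepsilon\delta^2\le\frac14\log p'$. Since $g\ge d/3$, $p'\ge6$ and $\log p'\ge\frac14\log p$, inequality (c) proves part (ii). ∎

## References

Cai, T., Liu, W. and Luo, X. (2011). A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. *J. Amer. Statist. Assoc.* 106, 594–607.

Cai, T. T., Liu, W. and Zhou, H. H. (2016). Estimating sparse precision matrix: optimal rates of convergence and adaptive estimation. *Ann. Statist.* 44, 455–488.

Gleixner, A. M., Berthold, T., Müller, B. and Weltge, S. (2017). Three enhancements for optimization-based bound tightening. *J. Global Optim.* 67, 731–757.

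Janková, J. and van de Geer, S. (2015). Confidence intervals for high-dimensional inverse covariance estimation. *Electron. J. Stat.* 9, 1205–1229.

Kelner, J., Koehler, F., Meka, R. and Rohatgi, D. (2024). Lasso with latents: efficient estimation, covariate rescaling, and computational-statistical gaps. *Conference on Learning Theory*.

Kolar, M., Liu, H. and Xing, E. P. (2014). Graph estimation from multi-attribute data. *J. Mach. Learn. Res.* 15, 1713–1750.

Li, B., Chun, H. and Zhao, H. (2014). On an additive semigraphoid model for statistical networks with application to pathway analysis. *J. Amer. Statist. Assoc.* 109, 1188–1204.

Liu, W. and Luo, X. (2015). Fast and adaptive sparse precision matrix estimation in high dimensions. *J. Multivariate Anal.* 135, 153–162.

Loh, P.-L. and Wainwright, M. J. (2013). Structure estimation for discrete graphical models: generalized covariance matrices and their inverses. *Ann. Statist.* 41, 3022–3049.

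Lovász, L. and Schrijver, A. (1991). Cones of matrices and set-functions and 0–1 optimization. *SIAM J. Optim.* 1, 166–190.

Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* 22, 1679–1706.

Ren, Z., Sun, T., Zhang, C.-H. and Zhou, H. H. (2015). Asymptotic normality and optimalities in estimation of large Gaussian graphical models. *Ann. Statist.* 43, 991–1026.

Tao, J., Li, B. and Xue, L. (2024). An additive graphical model for discrete data. *J. Amer. Statist. Assoc.* 119. arXiv:2112.14674.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 389–434.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Welch, L. R. (1974). Lower bounds on the maximum cross correlation of signals. *IEEE Trans. Inform. Theory* 20, 397–399.

Zhang, T. and Zou, H. (2014). Sparse precision matrix estimation via lasso penalized D-trace loss. *Biometrika* 101, 103–120.
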